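\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dH}{\operatorname{dist}_H}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}

\title[The sharp loss of reach in manifold fitting]{The sharp loss of reach in curvature-driven manifold fitting under small Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fitted manifold should be close to the latent one and should have nearly the same reach. Li and Yao showed that denoising at Gaussian noise level $\sigma$ displaces a $d$-dimensional manifold $\M\subset\R^D$ by $\frac d2\sigma^2H$ to leading order, where $H$ is the mean curvature vector. We determine the worst-case cost of this displacement in reach. Fix $d$ and $D$, and let $\M$ be closed, $C^3$, of reach $\tau$, and uniformly sampled. As $\sigma/\tau\to0$, the image of $\M$ under the posterior mean and the ridge of the noisy density both have reach at least
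\[
\tau-\bigl(\Lambda+o(1)\bigr)\frac{\sigma^2}{2\tau},\qquad \Lambda=d+4\bigl(\min\{d,D-d\}-1\bigr),
\]
uniformly in $\M$. For small $\sigma$, a kernel estimator attains this bound with high probability from $\sigma^{-d-7}$ samples. The constant $\Lambda$ is optimal, and no method whose output lies within $o(\sigma^2)$ of the displaced manifold can improve it. The near-extremal examples are built from twisted families of circles; round spheres are extremal only for curves and hypersurfaces. We deduce the sharp rate at which reach decreases under mean curvature flow in every codimension. We also show that cancelling the curvature bias by a fixed extrapolation in $\sigma$ costs a constant fraction of the reach in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

Many high-dimensional data sets are modeled as noisy samples from a submanifold $\M\subset\R^D$ of dimension $d<D$. Manifold fitting asks for a submanifold $\widehat\M$ that can stand in for $\M$. Its accuracy is measured by the Hausdorff distance $\dH(\widehat\M,\M)$. Its regularity is measured by its reach \cite{Fed}, the radius of the largest tube on which the nearest-point projection is defined.

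Li and Yao \cite{LY} identified the leading bias of Gaussian denoising as $\frac d2\sigma^2H$, with $H$ the mean curvature vector. To leading order, a curvature-driven method therefore outputs
\begin{equation}\label{eq:Msigma}
\M_\sigma=\Bigl\{x+\tfrac d2\sigma^2H_x:\ x\in\M\Bigr\}.
\end{equation}
This paper determines how much reach such an output can keep.

\subsection{Geometric intuition}
Let $\M$ have reach $1$ and put $t=\sigma^2/2$. The displacement \eqref{eq:Msigma} moves points by at most $dt$. It shrinks the radius of the unit sphere by exactly $dt$, and it cannot narrow a bottleneck any faster. This suggests that the loss of reach is at most $dt$.

That guess is wrong as soon as the dimension and the codimension both exceed one. Suppose that a geodesic of $\M$ is an arc of a unit circle, and let $v(s)$ be the inward component of $dH$ along it. The displacement raises the curvature of this arc by $t(v+v'')$ to first order. On a sphere $v''=0$. In higher codimension the manifold can twist around the circle, turning a tangent direction toward an unused normal direction. Each twist adds up to $4$ to $v+v''$ without changing the reach of $\M$. A twist needs one spare tangent direction and one spare normal direction, so there is room for $\min\{d,D-d\}-1$ of them.

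\subsection{Current reach guarantees}
The estimators of \cite{FIKLN,YX} have error $O(\sigma)$ and reach at least $c\tau$, where $\tau$ is the reach of $\M$. The two-step estimator of \cite{YSLY} has error $O(\sigma^2\log(1/\sigma))$, and its reach bounds also involve unspecified constants.

Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} obtain error $Cd\sigma^2/\tau$ and reach at least $c\tau/d^6$. They allow Lipschitz sampling densities and track the dependence on the ambient dimension, neither of which we do.

The closest work is \cite{LY}. Its Lemma 5.4 asserts that a perturbation of the form \eqref{eq:Msigma} of a $C^3$ manifold has reach at least $\tau(1-c\sigma^2)$, with $c$ depending on $\M$. However, $\M_\sigma$ can have reach zero (Remark \ref{rem:zero}). A reach bound must therefore use more about the estimator than its bias.

Density ridges were proposed as surrogates for $\M$ in \cite{GPVW}. Qiao and Yao \cite{QY} recently proved that the log-density ridge is a normal graph with the displacement \eqref{eq:Msigma}. They also showed how to select it by a density cutoff, an idea that we adopt. They note that their results give no quantitative bound on its reach.

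On the geometric side, a known manifold can be smoothed with arbitrarily small loss of reach \cite{DLW}. Tubular neighborhoods along mean curvature flow in arbitrary codimension are estimated in \cite{Her}. To our knowledge, the optimal rate of loss has not been identified for the flow in higher codimension, or for any of the estimators above.

\subsection{Main results}
Throughout, $\M\subset\R^D$ is a compact $C^3$ submanifold without boundary, of dimension $1\le d<D$. We observe independent copies $y_1,\dots,y_N$ of
\[
Y=X+\xi,
\]
where $X$ is uniform on $\M$ and $\xi\sim\mathcal N(0,\sigma^2I_D)$ is independent of $X$. Let $p_\sigma$ be the density of $Y$. The population-level denoising map is given by Tweedie's formula \cite{Efr},
\begin{equation}\label{eq:mu}
\mu_\sigma(z)=z+\sigma^2\nabla\log p_\sigma(z)=\E(X\mid Y=z).
\end{equation}
This is the map that the local kernel estimator of \cite{LY} is designed to approximate.

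The image of a solid tube under $\mu_\sigma$ is in general $D$-dimensional, so we consider three $d$-dimensional outputs. The first is $\mu_\sigma(\M)$. The other two are ridges. For a bounded smooth function $p>0$, let $\cR(p)$ be the set of points $z$ at which
\begin{itemize}
\item $p(z)\ge\frac12\sup p$;
\item the $d$ largest eigenvalues of $D^2\log p(z)$ strictly exceed the others;
\item $\nabla\log p(z)$ lies in the span of the corresponding eigenvectors.
\end{itemize}
The second output is $\cR(p_\sigma)$. The third is $\cR(\widehat p)$, where
\begin{equation}\label{eq:kde}
\widehat p(z)=\frac1N\sum_{j=1}^N(2\pi r^2)^{-D/2}e^{-\|z-y_j\|^2/(2r^2)},\qquad r=\frac{\sigma}{\log(1/\sigma)}.
\end{equation}
It depends only on the data, $d$ and $\sigma$. Set
\[
\Lambda=d+4k,\qquad k=\min\{d,D-d\}-1.
\]

\begin{thm}\label{thm:upper}
For every $\eta>0$ there is $\eps_0=\eps_0(d,D,\eta)>0$ with the following property. If $\reach(\M)\ge\tau$ and $\sigma\le\eps_0\tau$, then each of $\widehat\M=\mu_\sigma(\M)$ and $\widehat\M=\cR(p_\sigma)$ is a compact $d$-dimensional submanifold with
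\begin{equation}\label{eq:main}
\dH(\widehat\M,\M)\le(d+\eta)\frac{\sigma^2}{2\tau},\qquad
\reach(\widehat\M)\ge\tau-(\Lambda+\eta)\frac{\sigma^2}{2\tau}.
\end{equation}
The same holds for $\widehat\M=\cR(\widehat p)$ with probability at least $1-\exp(-\sigma^{-1/4})$, provided that $N\ge\sigma^{-d-7}$ and $\sigma\le\sigma_0(d,D,\eta,\tau,\Vol(\M))$.
\end{thm}

\begin{thm}\label{thm:lower}
For all $1\le d<D$ and $\eta,\tau>0$ there is a $C^\infty$ embedded $d$-sphere $\M\subset\R^D$ of reach $\tau$ with the following property. If closed sets $S_\sigma$ satisfy $\dH(S_\sigma,\M_\sigma)=o(\sigma^2)$ as $\sigma\to0$, then
\[
\reach(S_\sigma)\le\tau-(\Lambda-\eta)\frac{\sigma^2}{2\tau}
\]
for all small $\sigma$. This applies to the three outputs of Theorem \ref{thm:upper}, the last with the sample size and probability stated there.
\end{thm}

\begin{rem}
(1) For either population-level output, the two theorems give
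\[
\lim_{\sigma\to0}\ \sup_{\reach(\M)=\tau}\ \frac{\tau-\reach(\widehat\M)}{\sigma^2}=\frac{\Lambda}{2\tau}.
\]
We have $\Lambda=d$ for curves and hypersurfaces, and $\Lambda=5d-4$ when $D\ge2d$. A surface in $\R^4$ can lose almost three times as much reach as a round sphere.

(2) Theorem \ref{thm:lower} concerns outputs that carry the curvature bias, and it is not a minimax statement. An estimator that is given $\tau$ and searches over manifolds of reach at least $\tau$ loses no reach by construction.

(3) Theorem \ref{thm:upper} concerns the Gaussian objects \eqref{eq:mu} and \eqref{eq:kde}. We make no corresponding claim for the truncated kernel of \cite{LY}. The threshold $\eps_0$ comes from a compactness argument and is not explicit.
\end{rem}

Two further results follow from the same analysis.

\textbf{Mean curvature flow.} For a smooth closed submanifold of reach $\tau$ in any codimension, the flow satisfies $\reach(\M(t))^2\ge\tau^2-2\Lambda t$ as long as the right side is positive. The constant is optimal (Corollary \ref{cor:mcf}).

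\textbf{Bias removal.} A fixed linear combination of maps $\mu_{c\sigma}$ can cancel the term $\frac d2\sigma^2H$. Every such combination loses a constant fraction of the reach on some manifold, which may depend on $\sigma$ (Theorem \ref{thm:extrap}).

\subsection{Main contribution}
The reach of the output depends on its second derivatives. Differentiating \eqref{eq:Msigma} twice would require four derivatives of $\M$. We instead write the curvature of the output in terms of posterior moments. It can approach $1/\tau$ only where the rescaled manifold is nearly quadratic in one direction, and this rigidity makes the next term computable.

\textbf{A bound in terms of the reach alone.} The factor $c/d^6$ of \cite{FILN} becomes $1-O(d\sigma^2/\tau^2)$ in our setting. No bound on third derivatives enters. The sample size $\sigma^{-d-7}$ is at most the $\sigma^{-3d-5}$ used in \cite{LY}.

\textbf{An obstruction independent of the algorithm.} Theorem \ref{thm:lower} assumes only Hausdorff closeness to $\M_\sigma$. It therefore covers the image of every map obeying the expansion in \cite[Theorem 1.1]{LY}, and every post-processing of that image that moves it by $o(\sigma^2)$.

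\subsection{Organization}
Section 2 collects geometric and Gaussian facts. Section 3 treats the population-level outputs and mean curvature flow. Section 4 treats the sample-level estimator. Section 5 constructs the examples, and Section 6 concludes. The proofs are in Section 7.

\section{Preliminaries}

\subsection{Notations}
Put $m=D-d$ and write $\R^D=\R^d\times\R^m$, with orthonormal bases $e_1,\dots,e_d$ and $n_1,\dots,n_m$ of the two factors. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $B_d(0,r)$ is an open ball in $\R^d$. For a symmetric vector-valued bilinear map $B$,
\[
\|B\|_\op=\max_{\|e\|=1}\|B(e,e)\|=\max_{\|e\|=\|e'\|=1}\|B(e,e')\|.
\]
The second fundamental form is $\Pi$, the mean curvature vector is $H=\frac1d\Tr\Pi$, and $\kappa(\M)=\max_x\|\Pi_x\|_\op$.

\subsection{Geometric quantities of submanifolds}
Let $S$ be closed with $\reach(S)\ge\tau$. If $d(z,S)<\tau$ and $x$ is the point of $S$ nearest to $z$, then \cite[Theorem 4.8]{Fed}
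\begin{equation}\label{eq:fed}
\langle z-x,a-x\rangle\le\frac{\|z-x\|\,\|a-x\|^2}{2\tau}\qquad(a\in S).
\end{equation}
For a submanifold $\M$ of reach at least $\tau$, the component of $a-x$ normal to $T_x\M$ has length at most $\|a-x\|^2/(2\tau)$ for all $a,x\in\M$ \cite[Theorem 4.18]{Fed}. In particular $\kappa(\M)\le1/\tau$.

We also use the standard graph property of such submanifolds. There are constants $c_0,c_1>0$ with the following property. Suppose that $\M$ has a point within $c_1\tau$ of the origin whose tangent space makes an angle at most $c_1$ with $\R^d\times\{0\}$. Then $\M\cap(B_d(0,c_0\tau)\times B_m(0,c_0\tau))$ is the graph of a function $g$ on $B_d(0,c_0\tau)$ with $\|Dg\|_\op\le1$.

The normal vectors to a graph are $(-Dg^\top n,n)$. Hence $\|\Pi\|_\op\le\kappa$ at a point of the graph if and only if, for all unit $e\in\R^d$ and $n\in\R^m$,
\begin{equation}\label{eq:graph}
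\langle D^2g(e,e),n\rangle\le\kappa\,\bigl(1+\|Dg\,e\|^2\bigr)\bigl(1+\|Dg^\top n\|^2\bigr)^{1/2}.
\end{equation}
In particular $\|\Pi\|_\op\le\|D^2g\|_\op$.

\begin{lem}[{\cite[Theorem 3.4]{AKC}}]\label{lem:dich}
Let $\M'$ be a compact $C^3$ submanifold of reach $\tau'$. Then either $\tau'=1/\kappa(\M')$, or there are $a,b\in\M'$ with $\|a-b\|=2\tau'$ whose midpoint is at distance $\tau'$ from $\M'$.
\end{lem}

The next lemma is a well-known form of \eqref{eq:fed}. It involves no derivatives, so it can be applied to sets known only up to Hausdorff distance.

\begin{lem}\label{lem:three}
Let $S$ be closed and $a,b\in S$. Put $\ell=\|a-b\|/2$ and $\rho=d(\frac{a+b}2,S)$. If $\rho>0$, then $\reach(S)\le(\rho^2+\ell^2)/(2\rho)$.
\end{lem}

Together, these two lemmas reduce the reach of a perturbed manifold to its curvature.

\begin{lem}\label{lem:stab}
Let $\reach(\M)\ge\tau$, and let $\M'$ be a compact $C^3$ submanifold with $\dH(\M,\M')\le\delta$, where $0<\delta\le\tau/30$. Suppose that no chord of $\M'$ of length at most $6\delta$ is normal to $\M'$ at an endpoint. Then
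\[
\reach(\M')\ge\min\bigl\{1/\kappa(\M'),\ \tau-\delta-10\delta^2/\tau\bigr\}.
\]
\end{lem}

A chord of a graph over a ball with $\|Dg\|_\op\le\frac12$ is never normal. This is how we check the hypothesis on chords.

\subsection{Probability preliminaries}
Let $u\sim\mathcal N(0,I_d)$. For a random vector $Z$, put $\Var(Z)=\E\|Z-\E Z\|^2$. Let $h:\R^d\to\R$ have a Lipschitz gradient, and let $h=\sum_jh_{[j]}$ be its Hermite expansion, with $h_{[j]}$ of degree $j$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[uh]=\E\nabla h,\qquad \E[(uu^\top-I)h]=\E D^2h,
\end{equation}
\begin{equation}\label{eq:hermite}
\Var(\nabla h)=\sum_{j\ge2}j\,\E h_{[j]}^2,\qquad
\E\|D^2h\|^2=\sum_{j\ge2}j(j-1)\,\E h_{[j]}^2.
\end{equation}
We write $h^\circ=\sum_{j\ge2}h_{[j]}$ for the residual of $h$ after regression on the affine functions.

\section{Population-level output manifold}\label{sec:pop}

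In Sections 3.1--3.3 we take $\sigma$ as the unit of length. Thus $\reach(\M)\ge1/\eps$ with $\eps=\sigma/\tau$. We write $\mu=\mu_1$ and
\[
q(z)=(2\pi)^{-d/2}\int_\M e^{-\|z-x\|^2/2}\,d\mathrm{vol}(x),
\]
which is a constant multiple of the noisy density.

\subsection{Asymptotic analysis of the denoising map}
Fix $A\ge1$. Call an orthonormal coordinate system \emph{admissible} if $\M$ has a point within $A\eps$ of the origin whose tangent space makes an angle at most $A\eps$ with $\R^d\times\{0\}$. For small $\eps$, the graph property and \eqref{eq:graph} provide a function $f$ with
\begin{equation}\label{eq:fbound}
\|f(0)\|+\|Df(0)\|+\sup\|D^2f\|\le C
\end{equation}
such that $\M$ agrees with the graph of $\eps f$ in $B_d(0,c_0/(2\eps))\times B_m(0,c_0/\eps)$. After multiplying by a cutoff at scale $1/\eps$, we may assume that $f$ is defined, and satisfies \eqref{eq:fbound}, on all of $\R^d$. Put $\bar f(a)=\E f(a+u)$.

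We write $O^*(\eps^j)$ for a function that is $O(\eps^j)$ together with its derivatives of each fixed order, on each fixed bounded set. The constants depend only on $d$, $D$, $A$, the order and the set.

\begin{lem}\label{lem:exp}
In admissible coordinates $z=(a,w)$,
\begin{equation}\label{eq:coarse}
q(a,w)=e^{-\|w\|^2/2}+O^*(\eps),\qquad \mu(a,w)=(a,0)+O^*(\eps).
\end{equation}
As functions of $(a,b)$,
\begin{align}
\mu(a,\eps b)&=\bigl(a+O^*(\eps^2),\ \eps\bar f(a)+O^*(\eps^3)\bigr),\label{eq:fine}\\
(D\mu)(a,\eps b)&=\begin{pmatrix}I&\eps D\bar f(a)^\top\\ \eps D\bar f(a)&0\end{pmatrix}+O^*(\eps^2).\label{eq:fineD}
\end{align}
Moreover, $q(z)=e^{-d(z,\M)^2/2}+o(1)$ as $\eps\to0$, uniformly in $z\in\R^D$ and in $\M$.
\end{lem}

\subsection{Curvature of a denoised manifold}
The next theorem is the main estimate. It allows $\mu$ to act on a manifold $\M'$ other than $\M$, which is needed for the ridge.

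\begin{thm}\label{thm:curv}
For every $A\ge1$ and $\eta>0$, the following holds for $\eps\le\eps_0(d,D,A,\eta)$. Let $\M'$ be a $d$-dimensional $C^2$ submanifold that passes through the origin of an admissible coordinate system and is tangent there to $\R^d\times\{0\}$. Suppose that its second fundamental form at the origin has operator norm at most $\eps(1+A\eps)$. Then $\mu|_{\M'}$ is an immersion at the origin, and its second fundamental form there has operator norm at most
\[
\eps\Bigl(1+\frac{\Lambda+\eta}2\,\eps^2\Bigr).
\]
\end{thm}

\subsection{Output manifold}

\begin{thm}\label{thm:pop}
Let $\widehat\M$ be $\mu(\M)$ or $\cR(q)$. For small $\eps$, it is a compact $d$-dimensional $C^3$ submanifold. Within distance $\frac12$ of each of its points, it agrees with a graph of slope $O(\eps)$. As $\eps\to0$, uniformly in $\M$,
\begin{equation}\label{eq:pop}
\dH(\widehat\M,\M)\le\Bigl(\frac d2+o(1)\Bigr)\eps,\qquad
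\kappa(\widehat\M)\le\eps+\Bigl(\frac\Lambda2+o(1)\Bigr)\eps^3.
\end{equation}
For fixed $\M$, in the original units, $\dH(\widehat\M,\M_\sigma)=O(\sigma^3)$.
\end{thm}

Since $\Lambda\ge d$, Lemma \ref{lem:stab} turns \eqref{eq:pop} into $\reach(\widehat\M)\ge1/\eps-(\Lambda/2+o(1))\eps$. Multiplying by $\sigma$ gives the population-level part of Theorem \ref{thm:upper}.

\subsection{Mean curvature flow}

\begin{cor}\label{cor:mcf}
Let $\M$ be $C^\infty$ with reach $\tau$. The mean curvature flow $\partial_tx=\Tr\Pi$ starting from $\M$ exists and stays embedded for $0\le t<\tau^2/(2\Lambda)$. On this interval,
\[
\reach(\M(t))^2\ge\tau^2-2\Lambda t.
\]
For every $d$ and $D$, the inequality fails for some $\M$ and $t$ if $\Lambda$ is replaced by a smaller constant.
\end{cor}

For hypersurfaces, the curvature part of this estimate also follows from Huisken's evolution equations \cite{Hui}, and the shrinking sphere gives equality.

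\section{Sample-level approximation and sample complexity}

The mean of $\widehat p$ is $p_{\tilde\sigma}$, where $\tilde\sigma^2=\sigma^2+r^2=(1+o(1))\sigma^2$. The curvature of a ridge is determined by four derivatives of the density. To preserve \eqref{eq:pop}, these must be estimated with relative error $o(\sigma^3)$.

\begin{thm}\label{thm:sample}
Let $\reach(\M)\ge\tau$, $\eta>0$, $N\ge\sigma^{-d-7}$ and $\sigma\le\sigma_0(d,D,\eta,\tau,\Vol(\M))$. With probability at least $1-\exp(-\sigma^{-1/4})$, the set $\widehat\M=\cR(\widehat p)$ is a smooth compact $d$-dimensional submanifold satisfying \eqref{eq:main}. For fixed $\M$, on the same event, $\dH(\widehat\M,\M_\sigma)$ is bounded by a deterministic quantity of order $o(\sigma^2)$.
\end{thm}

This completes Theorem \ref{thm:upper}.

\section{Lower bounds on the loss of reach}

\subsection{Twisted families of circles}
Theorem \ref{thm:lower} rests on two lemmas. The first makes the intuition of Section 1.1 stable under Hausdorff perturbations.

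\begin{lem}\label{lem:arc}
Let $\M$ be $C^\infty$ with reach $1$. Suppose that a unit-speed geodesic $\gamma(s)$ of $\M$ is an arc of a unit circle for small $|s|$. Put $v(s)=\langle\Tr\Pi_{\gamma(s)},\gamma''(s)\rangle$ and let $\lambda<v(0)+v''(0)$. If closed sets $S_\sigma$ satisfy $\dH(S_\sigma,\M_\sigma)=o(\sigma^2)$, then $\reach(S_\sigma)\le1-\lambda\sigma^2/2$ for all small $\sigma$.
\end{lem}

\begin{lem}\label{lem:example}
For every $\theta\in(0,1)$ there is a $C^\infty$ embedded $d$-sphere in $\R^D$ of reach $1$ that contains such a geodesic with
\begin{equation}\label{eq:rate}
v(0)+v''(0)=1+(d-1)\theta^2+2k\theta^2(1+\theta).
\end{equation}
\end{lem}

The right side of \eqref{eq:rate} tends to $\Lambda$ as $\theta\to1$. Theorem \ref{thm:lower} follows by rescaling, and its last assertion follows from Theorems \ref{thm:pop} and \ref{thm:sample}.

Locally, the example is a family of unit circles in the normal bundle of a paraboloid, that is, a partial tube in the sense of Carter and West \cite{CW}. The next lemma completes a local example to a closed manifold.

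\begin{lem}\label{lem:close}
For every $\delta\in(0,1)$ there is $c>0$ with the following property. Let $r_1\le c$ and $0<r_0\le cr_1$. Let $g:B_d(0,r_1)\to\R^m$ be smooth, with $g(0)=0$, $Dg(0)=0$ and $\|D^2g\|_\op\le2$. Suppose that its graph has $\|\Pi\|_\op\le1$, and that $\|D^2g(u)\|_\op\le1-\delta$ for $\|u\|\ge r_0$. Then the graph over $B_d(0,r_0)$ is part of a $C^\infty$ embedded sphere of reach at least $1$.
\end{lem}

\begin{rem}\label{rem:zero}
Closeness to $\M_\sigma$ gives no lower bound on the reach. Take the convex plane curve whose radius of curvature at tangent angle $\vartheta$ is $2+|\sin\vartheta|^{3/2}$. It closes up because this function is $\pi$-periodic, and it is $C^3$. Near $\vartheta=0$, its curvature in terms of arclength $s$ is $\frac12-c|s|^{3/2}+O(s^2)$ with $c>0$. For small $\sigma$, the set $\M_\sigma$ is a $C^1$ curve that leaves one of its tangent lines by $\frac c2\sigma^2|s|^{3/2}+O(s^2)$. This is not $O(s^2)$, so $\reach(\M_\sigma)=0$.
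\end{rem}

\subsection{The cost of removing the curvature bias}
Fix scales $b_1,\dots,b_J>0$ and real weights $a_1,\dots,a_J$ with $\sum_ja_j=1$. On a fixed $\M$, the map $\sum_ja_j\mu_{b_j\sigma}$ has bias $\frac d2\sigma^2H\sum_ja_jb_j^2+O(\sigma^3)$. Put
\[
K(s)=\sum_ja_j(2\pi b_j^2)^{-1/2}e^{-s^2/(2b_j^2)},\qquad s\in\R.
\]

\begin{thm}\label{thm:extrap}
For every $\eta>0$ and all small $\sigma$, there is a $C^\infty$ manifold $\M$ of reach at least $1$, depending on $\sigma$, whose image under $\sum_ja_j\mu_{b_j\sigma}$ has reach at most $\|K\|_{L^1}^{-1}+\eta$. If $\sum_ja_jb_j^2=0$, then $\|K\|_{L^1}>1$.
\end{thm}

This is a geometric instance of the classical saturation of positive approximation operators \cite{Kor}. Preserving the reach requires a nonnegative kernel, and a nonnegative kernel has a bias of order $\sigma^2$.

\section{Conclusion}

Under uniform sampling and small Gaussian noise, the mean curvature bias costs $(\Lambda+o(1))\sigma^2/(2\tau)$ of the reach in the worst case. A kernel ridge estimator loses no more than this, and no output with the same bias can guarantee a smaller loss. Unlike the bias itself, the loss depends on the codimension.

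We have not treated non-uniform sampling or growing ambient dimension, and we do not claim that the sample size is optimal. Corollary \ref{cor:mcf} gives the sharp initial rate of loss, but it does not determine the shortest possible lifespan of a flow with given initial reach.

\section{Proofs}

\subsection{Proofs of lemmas}

\begin{proof}[Proof of Lemma \ref{lem:three}]
Let $0<\tau\le\reach(S)$ be finite. Since $\rho\le\ell$, the bound for $\tau$ is immediate if $\tau\le\rho$. Otherwise let $z=(a+b)/2$ and let $x$ be its nearest point in $S$. Add \eqref{eq:fed} for $a$ and for $b$. As $\|a-x\|^2+\|b-x\|^2=2\rho^2+2\ell^2$, we obtain $2\rho^2\le\rho(\rho^2+\ell^2)/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Rescale so that $\tau=1$, and let $\tau'=\reach(\M')$. We may assume that the second alternative of Lemma \ref{lem:dich} holds and that $\tau'<1-\delta$. The chord in that alternative is normal to $\M'$, so $\tau'>3\delta$.

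Choose $a,b\in\M$ within $\delta$ of its endpoints. For these points of $\M$,
\[
\tau'-2\delta\le\rho\le\ell\le\tau'+\delta<1.
\]
Lemma \ref{lem:three} gives $2\rho-\rho^2\le\ell^2$. The left side increases on $[0,1]$, so $2(\tau'-2\delta)-(\tau'-2\delta)^2\le(\tau'+\delta)^2$. This rearranges to
\[
(\tau'-2\delta)(1-\delta-\tau')\le\tfrac92\delta^2.
\]
The two factors are positive with sum $1-3\delta\ge\frac9{10}$, so the smaller is at most $10\delta^2$. The first exceeds $\delta>10\delta^2$. Hence $1-\delta-\tau'\le10\delta^2$.
\end{proof}

\subsection{Proofs of Section 3}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
By \eqref{eq:mu}, the quantities $\mu(z)$, $D\mu(z)$ and $D^2\mu(z)$ are the mean, the covariance and the third central moment of $X$ given $Y=z$. They are therefore built from integrals of polynomials against $e^{-\|z-x\|^2/2}\,d\mathrm{vol}(x)$.

By the graph property, each unit ball contains a part of $\M$ of volume at most $C$. A ball of radius $R\ge1$ thus contains volume at most $CR^D$. The manifold $\M$ and the graph of $\eps f$ agree within distance $c_0/(2\eps)$ of the origin. Consequently, replacing one by the other changes these integrals by $O^*(\eps^j)$ for every $j$.

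On the graph, with $z=(a,w)$ and $x=(u,\eps f(u))$, the measure is
\begin{equation}\label{eq:weight}
e^{-\|w\|^2/2}\,e^{-\|u-a\|^2/2}\Bigl[e^{\eps\langle w,f\rangle-\eps^2\|f\|^2/2}\det\bigl(I+\eps^2Df^\top Df\bigr)^{1/2}\Bigr]du.
\end{equation}
The bracket is $1+O(\eps)$, and it is $1+O(\eps^2)$ when $w=\eps b$. The exponent in the bracket is at most $\|w\|^2/2$. By \eqref{eq:fbound}, the remainders and their derivatives in $w$, respectively $b$, therefore grow at most polynomially in $u$. Derivatives in $a$ fall on the Gaussian factor only.

Under $\mathcal N(a,I_d)$, the means of $u$ and $f$ are $a$ and $\bar f(a)$, and $\Cov(f,u)=D\bar f(a)$. This proves \eqref{eq:coarse}--\eqref{eq:fineD}.

For the last assertion, \eqref{eq:coarse} handles $d(z,\M)\le R$ for any fixed $R$. If $d(z,\M)>R$, the volume bound gives $q(z)\le Ce^{-R^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curv}]
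The map $\mu|_{\M'}$ is an immersion at the origin by \eqref{eq:fineD}. Let $\kappa$ be the operator norm of its second fundamental form there.

\medskip\noindent\textbf{(i) A formula for $\kappa$.}
Let $\E_*$ and $\Cov_*$ refer to the law of $X$ given $Y=0$, and let $\E$ refer to $u\sim\mathcal N(0,I_d)$. As in the preceding proof, we may take $X=(u,\eps f(u))$, suppressing errors that are $O(\eps^j)$ for every $j$. By \eqref{eq:weight}, the posterior density of $u$ relative to the standard Gaussian is
\[
1+\eps^2W+O(\eps^4),\qquad W=\tfrac12\bigl(\|Df\|^2-\|f\|^2\bigr)-\mathrm{const},\qquad\E W=0,
\]
with a remainder of polynomial growth.

Rotate $\R^d$ so that $\kappa$ is attained in the direction $D\mu(0)e_1$. Let $\gamma$ be a curve in $\M'$ with
\[
\gamma(0)=0,\qquad\gamma'(0)=e_1,\qquad\gamma''(0)=(0,\eps\tilde n),\qquad\|\tilde n\|\le1+A\eps.
\]
Put $\tilde h=\langle f,\tilde n\rangle$. Then
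\begin{align*}
(\mu\circ\gamma)'(0)&=\Cov_*(X,u_1),\\
(\mu\circ\gamma)''(0)&=\E_*\bigl[(X-\E_*X)(u_1-\E_*u_1)^2\bigr]+\eps^2\Cov_*(X,\tilde h).
\end{align*}

A vector $\nu$ is normal to the image exactly when $\Cov_*(\langle X,\nu\rangle,u)=0$. Every nonzero normal vector is therefore a positive multiple of some $(-\eps\beta,n)$. Here $\|n\|=1$, and $\beta$ is the slope in the posterior regression of $h=\langle f,n\rangle$ on the affine functions of $u$. If $h^*$ is the residual of this regression, then $\langle X-\E_*X,(-\eps\beta,n)\rangle=\eps h^*$.

Choose the normal direction that attains $\kappa$, and put $Q=u_1^2-1$. Since $h^*$ is orthogonal to the affine functions under $\E_*$,
\[
\frac\kappa\eps=\frac{\E_*[h^*Q]+\eps^2\E_*[h^*\tilde h]}{(1+\eps^2\|\beta\|^2)^{1/2}\,\|\Cov_*(X,u_1)\|^2}.
\]
The difference $h^*-h^\circ$ is affine with coefficients $O(\eps^2)$, and $Q$ is orthogonal to the affine functions under $\E$. Put $\alpha=\E[hQ]=\E\,\partial_1^2h$. Using \eqref{eq:stein}, we obtain
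\begin{align*}
\E_*[h^*Q]&=\alpha+\eps^2\E[h^\circ WQ]+O(\eps^4),\qquad\beta=\E\nabla h+O(\eps^2),\\
\|\Cov_*(X,u_1)\|^2&=1+\eps^2\bigl(2\E[WQ]+\|\E\,\partial_1f\|^2\bigr)+O(\eps^4).
\end{align*}
Therefore
\begin{equation}\label{eq:kappa}
\begin{aligned}
\frac\kappa\eps={}&\alpha+\eps^2\bigl(\E[h^\circ WQ]+\E[h^\circ\tilde h]\bigr)\\
&-\alpha\eps^2\bigl(2\E[WQ]+\|\E\,\partial_1f\|^2+\tfrac12\|\E\nabla h\|^2\bigr)+O(\eps^4).
\end{aligned}
\end{equation}
Finally, apply \eqref{eq:graph} to $g=\eps f$ with curvature bound $\eps$ and $e=e_1$. Averaging gives
\begin{equation}\label{eq:alpha}
\alpha\le1+\eps^2\,\E\bigl[\|\partial_1f\|^2+\tfrac12\|\nabla h\|^2\bigr]+O(\eps^4).
\end{equation}

\medskip\noindent\textbf{(ii) Passage to a limit.}
Suppose that the theorem fails along a sequence $\eps\to0$. Then $\kappa>\eps$, so \eqref{eq:kappa} and \eqref{eq:alpha} force $\alpha\to1$. By \eqref{eq:fbound}, we may pass to a subsequence along which $f$ converges in $C^1_{\mathrm{loc}}$ and $n,\tilde n$ converge. We keep the same letters for the limits.

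The limit $f$ has a Lipschitz gradient, and $\|D^2f\|_\op\le1$ almost everywhere by \eqref{eq:graph}. Also $\|\tilde n\|\le1$. The quantity $\alpha=\E[hQ]$ and the expectations in \eqref{eq:kappa} and \eqref{eq:alpha} involve only $f$ and $Df$, with uniform polynomial growth. They therefore converge, and we obtain $\E\,\partial_1^2h=1$ together with
\begin{equation}\label{eq:limit}
\frac{\Lambda+\eta}2\le\Var(\partial_1f)+\tfrac12\Var(\nabla h)+\E[h^\circ\tilde h]+\E[h^\circ WQ]-2\E[WQ].
\end{equation}

\medskip\noindent\textbf{(iii) Rigidity of the limit.}
Since $\partial_1^2h\le1$ and its mean is $1$, we have $\partial_1^2h=1$ almost everywhere. The bound $\|D^2f\|_\op\le1$ then gives $\partial_1^2f=n$ and $(D^2h)e_1=e_1$. Writing $u=(u_1,u')$, we find
\[
f(u)=\tfrac12u_1^2\,n+u_1f_1(u')+f_0(u').
\]
Second differences of $f$ in $u'$ are bounded uniformly in $u_1\in\R$. The second differences of $f_1$ must therefore vanish, so $f_1$ is affine. Thus
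\[
\partial_1f=\partial_1f(0)+Lu,\qquad\|L\|_\op\le1,\qquad L^\top n=e_1,
\]
where $L=D^2f(e_1,\cdot)$ is a constant $m\times d$ matrix.

The functions $h^\circ$ and $W$ are now polynomials in $u_1$, with
\[
\partial_1h^\circ=u_1,\qquad\partial_1^2W=\|L\|^2-\|\partial_1f\|^2-h.
\]
Integrating by parts in $u_1$ and using $\E W=\E h^\circ=0$, we get
\begin{align*}
\E[h^\circ WQ]&=\E W+2\E[u_1\partial_1W]+\E[h^\circ\partial_1^2W]\\
&=2\E[WQ]-\E\bigl[h^\circ\|\partial_1f\|^2\bigr]-\E[(h^\circ)^2].
\end{align*}
So the right side of \eqref{eq:limit} equals $I_1+I_2$, where
\begin{align*}
I_1&=\Var(\partial_1f)-\E\bigl[h^\circ\|\partial_1f\|^2\bigr],\\
I_2&=\tfrac12\Var(\nabla h)-\E[(h^\circ)^2]+\E[h^\circ\tilde h].
\end{align*}

\medskip\noindent\textbf{(iv) Bounds for $I_1$ and $I_2$.}
Let $B=I-\E D^2h$. Then $0\le B\le2I$ and $Be_1=0$. Since $h^\circ$ is orthogonal to the affine functions, \eqref{eq:stein} gives
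\[
I_1=\Tr(LL^\top)-\E\bigl[h^\circ\|Lu\|^2\bigr]=\Tr(LBL^\top).
\]
The eigenvalues of the $m\times m$ matrix $LBL^\top$ lie in $[0,2]$. Its rank is at most $d-1$ because $Be_1=0$, and at most $m-1$ because it annihilates $n$. Hence $I_1\le2k$.

The Hessians of $h$ and $\tilde h$ have operator norm at most $1$, and so squared Frobenius norm at most $d$. By \eqref{eq:hermite},
\begin{align*}
I_2&=\sum_{j\ge2}\E\Bigl[\Bigl(\frac j2-1\Bigr)h_{[j]}^2+h_{[j]}\tilde h_{[j]}\Bigr]
\le\sum_{j\ge2}\E\Bigl[\frac{j-1}2h_{[j]}^2+\frac12\tilde h_{[j]}^2\Bigr]\\
&\le\tfrac14\E\|D^2h\|^2+\tfrac14\E\|D^2\tilde h\|^2\le\frac d2.
\end{align*}
Thus $I_1+I_2\le\Lambda/2$, which contradicts \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
Fix $x\in\M$ and take coordinates with $x=0$ and $T_x\M=\R^d\times\{0\}$. Then $f(0)=0$ and $Df(0)=0$. By \eqref{eq:graph} and \eqref{eq:fbound}, $\|D^2f(u)\|_\op\le1+C\eps^2\|u\|^2$. It follows that
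\begin{equation}\label{eq:fbar}
\|\bar f(0)\|\le\tfrac d2+O(\eps^2),\qquad\|D^2\bar f\|_\op\le1+O(\eps^2)\ \text{ on bounded sets}.
\end{equation}

\medskip\noindent\textbf{(i) The image of $\M$.}
By \eqref{eq:fine} and \eqref{eq:fbar}, $\|\mu(x)-x\|\le\frac d2\eps+O(\eps^2)$. This gives the Hausdorff bound. It also shows that only points of $\M$ within distance $2$ of $x$ are mapped into the unit ball around $x$.

On that part of $\M$, \eqref{eq:fine} and \eqref{eq:fbound} give
\begin{equation}\label{eq:image}
\mu(a,\eps f(a))=(a,\eps\bar f(a))+O(\eps^2)\quad\text{in }C^2.
\end{equation}
So $\mu|_\M$ is an embedding, and its image is locally a graph of slope $O(\eps)$. Theorem \ref{thm:curv} with $\M'=\M$ gives the curvature bound.

\medskip\noindent\textbf{(ii) The ridge as a graph.}
By Lemma \ref{lem:exp}, the set $\{q\ge\frac12\sup q\}$ contains the tube of radius $1$ around $\M$ and lies in the tube of radius $2$. We have $\nabla\log q(z)=\mu(z)-z$ and $D^2\log q=D\mu-I$.

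By \eqref{eq:coarse}, on bounded sets $D\mu$ has $d$ eigenvalues near $1$ and $m$ eigenvalues near $0$. Its top eigenspace is the graph of a linear map $P(z)=O^*(\eps)$ from $\R^d$ to $\R^m$. Write $\mu(z)-z=(V_1,V_2)\in\R^d\times\R^m$. The ridge equation is
\begin{equation}\label{eq:G}
G(a,w):=V_2-PV_1=0,\qquad\text{where }G(a,w)=-w+O^*(\eps).
\end{equation}
By the contraction principle and the implicit function theorem, for each $\|a\|\le2$ it has exactly one solution with $\|w\|\le2$. This solution is smooth in $a$, and $w(a)=O^*(\eps)$.

Every ridge point lies in the chart centered at its projection onto $\M$. Hence $\cR(q)$ is a smooth compact submanifold, with exactly one point in each normal disc of radius $2$.

Now apply \eqref{eq:fine} and \eqref{eq:fineD} with $b=w(a)/\eps$. Up to $O^*(\eps^2)$, the matrix in \eqref{eq:fineD} is the orthogonal projection onto the graph of $\eps D\bar f(a)$. Along the ridge we therefore have
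\begin{equation}\label{eq:ridge}
V_1=O^*(\eps^2),\qquad w=\eps\bar f+O^*(\eps^3),\qquad P=Dw+O^*(\eps^2).
\end{equation}
The Hausdorff bound follows from \eqref{eq:fbar}.

\medskip\noindent\textbf{(iii) The curvature of the ridge.}
By \eqref{eq:fbar} and \eqref{eq:ridge}, $\kappa(\cR(q))\le\eps(1+O(\eps^2))$. Coordinates adapted to the ridge at any of its points are admissible, with $A$ depending only on $d$ and $D$. So Theorem \ref{thm:curv} applies with $\M'=\cR(q)$ at every point, and it bounds the curvature of $\mu(\cR(q))$.

By \eqref{eq:G} and \eqref{eq:ridge},
\[
\mu(a,w(a))=\bigl(a+V_1,\ w(a)+PV_1\bigr)=\bigl(a+V_1,\ w(a+V_1)+O^*(\eps^4)\bigr).
\]
Thus $\mu(\cR(q))$ is locally the graph of $w+O^*(\eps^4)$. The curvatures of the two graphs differ by $O(\eps^4)$, which proves \eqref{eq:pop} for the ridge.

\medskip\noindent\textbf{(iv) The displacement.}
For a fixed $C^3$ manifold, in the rescaled units,
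\[
\eps f(u)=\tfrac12\Pi_x(u,u)+O(\eps^2\|u\|^3)
\]
uniformly in $x$. Hence $\eps\bar f(0)=\frac d2H_x+O(\eps^2)$. Both $\mu(x)$ and the ridge point over $x$ are therefore $x+\frac d2H_x+O(\eps^2)$. In the original units this reads $x+\frac d2\sigma^2H_x+O(\sigma^3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mcf}]
Write $\M$ near $x$ as the graph of a function $g_x$ over $T_x\M$, depending smoothly on $x$. Substitute $\sigma u$ for the graph variable in the integrals defining $\mu_\sigma(x)$. The function $g_x(\sigma u)/\sigma$ is smooth up to $\sigma=0$, and the rest of $\M$ contributes exponentially small terms. Hence $\mu_\sigma(x)$ is smooth in $(x,\sigma)$ up to $\sigma=0$. The expansion $\mu_\sigma(x)=x+\frac d2\sigma^2H_x+O(\sigma^3)$ therefore holds in $C^2(\M)$.

The flow at time $t=\sigma^2/2$ has the same expansion in $C^2(\M)$. So the bounds \eqref{eq:pop} pass to $\M(t)$, and Lemma \ref{lem:stab} gives
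\[
\reach(\M(t))\ge\tau-(\Lambda+o(1))\,t/\tau\qquad(t\downarrow0).
\]
We may restart this argument at any time at which the flow is embedded. The lower right derivative of $\reach(\M(t))^2$ is thus at least $-2\Lambda$ at such times.

Fix $\Lambda'>\Lambda$. Let $[0,t_0)$ be the largest interval on which the flow exists, is embedded, and satisfies $\reach(\M(t))^2\ge\tau^2-2\Lambda't$. Suppose that $t_0<\tau^2/(2\Lambda')$. Then the reach is at least some $\tau'>0$ on this interval. The second fundamental form is bounded, so the flow continues smoothly past $t_0$ by the standard continuation theorem \cite{AB}.

On a manifold of reach at least $\tau'$, points at distance $\ell\le\tau'/2$ have intrinsic distance at most $2\ell$ \cite[Proposition 6.3]{NSW}. Hence injectivity persists at $t_0$. Lower bounds on the reach pass to Hausdorff limits \cite[Theorem 4.13]{Fed}, so the inequality also holds at $t_0$. The derivative bound extends it beyond $t_0$, a contradiction. Now let $\Lambda'\downarrow\Lambda$.

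For optimality, apply Theorem \ref{thm:lower} to $S_\sigma=\M(\sigma^2/2)$.
\end{proof}

\subsection{Proofs of Section 4}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Here constants may depend on $d$, $D$, $\tau$ and $\Vol(\M)$. Put $\ell_\sigma=\log(1/\sigma)$ and
\[
\widehat q=\Vol(\M)(2\pi\tilde\sigma^2)^{m/2}\,\widehat p,\qquad q=\E\widehat q.
\]
With $\tilde\sigma$ as the unit of length, $q$ is the function of Section \ref{sec:pop}, with $\eps=\tilde\sigma/\tau$.

Let $\partial^j$ be a partial derivative of order $j\le4$. Then $\tilde\sigma^j\partial^j\widehat q(z)$ is an average of $N$ independent terms, each bounded by $C\sigma^{-d}\ell_\sigma^{D+4}$. Lemma \ref{lem:exp} gives $\sup p_\sigma\le C\sigma^{-m}$, so each term has mean absolute value at most $C\ell_\sigma^4$. Its variance is therefore at most $C\sigma^{-d}\ell_\sigma^{D+8}$. Bernstein's inequality yields
\[
\mathbb P\Bigl(\tilde\sigma^j\bigl|\partial^j(\widehat q-q)(z)\bigr|>\sigma^{13/4}\Bigr)
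\le2\exp\bigl(-c\,\sigma^{-1/2}\ell_\sigma^{-D-8}\bigr).
\]

These functions have deterministic Lipschitz constants that are polynomial in $1/\sigma$. Take a union bound over a net of polynomial size. This bounds all the deviations by $2\sigma^{13/4}$, simultaneously for all $z$ with $d(z,\M)\le2$ in the original units.

By Markov's inequality, the fraction of samples farther than $1$ from $\M$ is at most $\sigma^D$, except with probability $C\sigma^{-D}e^{-c/\sigma^2}$. On this event, $\widehat q=o(1)$ uniformly on $\{d(z,\M)>2\}$. For small $\sigma$, the total exceptional probability is at most $\exp(-\sigma^{-1/4})$.

Now take $\tilde\sigma$ as the unit of length and work on the good event. The set $\{\widehat q\ge\frac12\sup\widehat q\}$ again lies between the tubes of radii $1$ and $2$. On each tube of fixed radius, $\log\widehat q-\log q=O(\eps^{13/4})$ in $C^4$. The eigenvalue gap persists, and the empirical version $\widehat G$ of \eqref{eq:G} satisfies $\widehat G-G=O(\eps^{13/4})$ in $C^2$.

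Since $G=-w+O^*(\eps)$, the equation $\widehat G(a,w)=0$ has a unique solution $\widehat w(a)$ with $\|\widehat w\|\le2$, and this solution is smooth. Differentiating both equations twice gives $\widehat w-w=O(\eps^{13/4})=o(\eps^3)$ in $C^2$. Hence \eqref{eq:pop} holds for $\cR(\widehat p)$.

Lemma \ref{lem:stab} and $\tilde\sigma/\sigma\to1$ now give \eqref{eq:main}. The last assertion follows from Theorem \ref{thm:pop} and $\dH(\M_{\tilde\sigma},\M_\sigma)=O(r^2)=o(\sigma^2)$.
\end{proof}

\subsection{Proofs of Section 5}

\begin{proof}[Proof of Lemma \ref{lem:arc}]
Put $t=\sigma^2/2$ and $V=\Tr\Pi$, so that $\M_\sigma=\{x+tV(x)\}$. Fix a small $s>0$ and put $\bar v=(v(s)+v(-s))/2$. Choose points of $S_\sigma$ of the form
\[
\gamma(\pm s)+tV(\gamma(\pm s))+o(t),
\]
and let $\ell$ and $\rho$ be the corresponding quantities in Lemma \ref{lem:three}.

Since $V\perp\gamma'$, the component of $V$ in the plane of the circle is $v\gamma''$. Hence
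\[
\ell=(1-t\bar v)\sin s+o(t).
\]
At $t=0$ the midpoint is $\gamma(0)+(1-\cos s)\gamma''(0)$. It lies on a normal segment shorter than the reach, so $\gamma(0)$ is its unique nearest point in $\M$. The first variation of the distance may thus be computed at $\gamma(0)$. Replacing $\M_\sigma$ by $S_\sigma$ changes distances by $o(t)$, so
\[
\rho=1-\cos s+t\bigl(\bar v\cos s-v(0)\bigr)+o(t).
\]
Lemma \ref{lem:three} gives
\[
\reach(S_\sigma)\le\frac{\rho^2+\ell^2}{2\rho}=1-t\,\frac{\bar v-v(0)\cos s}{1-\cos s}+o(t).
\]
The fraction on the right tends to $v(0)+v''(0)$ as $s\to0$. Choose $s$ so that it exceeds $\lambda$, and then let $t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. Put
\[
\chi(u)=\chi_0\Bigl(\frac{\log(\|u\|/r_0)}{\log(r_1/r_0)}\Bigr).
\]
Then $\|u\|\,\|D\chi\|+\|u\|^2\|D^2\chi\|\le C/\log(r_1/r_0)$. We also have $\|g\|\le\|u\|^2$ and $\|Dg\|_\op\le2\|u\|$. If $c$ is small, it follows that for $\|u\|\ge r_0$,
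\[
\|D^2(\chi g)\|_\op\le1-\delta+C/\log(r_1/r_0)\le1.
\]
So the whole graph of $\chi g$ has $\|\Pi\|_\op\le1$.

Take the boundary of a smooth convex body with a flat face in $\R^{d+1}\subset\R^D$. After a dilation and a rigid motion, it is a sphere $\M^0$ of reach at least $2$ that contains $B_d(0,1)\times\{0\}$. Replace $B_d(0,r_1)\times\{0\}$ by the graph of $\chi g$.

This graph has height at most $r_1^2$ and slope $O(r_1)$. For small $c$, the result is therefore an embedded sphere within $r_1^2$ of $\M^0$, with no normal chord of length at most $6r_1^2$. Lemma \ref{lem:stab} with $\tau=2$ shows that its reach is at least $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:example}]
\textbf{(i) The local model.}
For $y=\sum_{i=2}^dy_ie_i$, define
\begin{gather*}
c(y)=n_1+(1+\theta)\Bigl(y-\frac\theta2\|y\|^2n_1\Bigr),\\
\alpha(y)=\frac{n_1+\theta y}{\|n_1+\theta y\|},\qquad
\beta(y)=\frac{e_1+\theta\sum_{i=2}^{k+1}y_in_i}{\bigl\|e_1+\theta\sum_{i=2}^{k+1}y_in_i\bigr\|}.
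\end{gather*}
The unit vectors $\alpha$ and $\beta$ are orthogonal to each other and to every $\partial_ic=(1+\theta)(e_i-\theta y_in_1)$. Put
\[
\nu(s,y)=\alpha(y)\cos s-\beta(y)\sin s,\qquad Z(s,y)=c(y)-\nu(s,y).
\]
We have $Z(0,0)=0$, and the first derivatives of $Z$ there are $e_1,\dots,e_d$. So $Z$ parametrizes a submanifold near the origin.

The vector $\nu$ is a unit normal, since it is orthogonal to $\partial_ic$ and to its own derivatives. Moreover,
\begin{equation}\label{eq:circles}
\partial_s^2Z=\nu,\qquad\partial_s\nu=-\partial_sZ.
\end{equation}
Thus the curves $y=\mathrm{const}$ are geodesic unit circles. The shape operator $S_\nu$, defined by $\langle S_\nu e,e'\rangle=\langle\Pi(e,e'),\nu\rangle$, fixes $\partial_sZ$.

\medskip\noindent\textbf{(ii) Its curvature.}
At the origin, for $u=(u_1,u')$,
\[
\Pi_0(u,u)=\bigl(u_1^2-\theta\|u'\|^2\bigr)n_1+2\theta u_1\sum_{i=2}^{k+1}u_in_i.
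\]
Since $\theta^2\le\theta$, this gives $\|\Pi_0(u,u)\|\le u_1^2+\theta\|u'\|^2$. On the unit sphere, $\|\Pi_0(e,e)\|^2$ therefore attains its maximum $1$ only at $\pm e_1$, and these maxima are nondegenerate.

At nearby points, the maximum of $\|\Pi(e,e)\|^2$ is then attained, up to sign, at the unique critical direction near $e_1$. The direction $\partial_sZ$ is critical: by \eqref{eq:circles}, the derivative there in a direction $e'\perp\partial_sZ$ is $4\langle S_\nu\partial_sZ,e'\rangle=0$. The critical value is $1$. Hence $\|\Pi\|_\op=1$ throughout a neighborhood of the origin.

\medskip\noindent\textbf{(iii) The function $v$.}
Take $\gamma(s)=Z(s,0)$ and put $w=1+\theta-\theta\cos s$. Let $\theta_i=\theta$ for $i\le k+1$ and $\theta_i=0$ otherwise. Along $\gamma$,
\[
\partial_iZ=we_i+(\theta_i\sin s)\,n_i,
\]
the last term being absent when $\theta_i=0$. These vectors are orthogonal to each other and to $\partial_sZ$. Also
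\[
\langle(I-S_\nu)\partial_iZ,\partial_iZ\rangle=\langle\partial_i(Z+\nu),\partial_iZ\rangle=\langle\partial_ic,\partial_iZ\rangle=(1+\theta)w.
\]
Therefore
\[
v(s)=\Tr S_\nu=d-\sum_{i=2}^d\frac{(1+\theta)w}{w^2+\theta_i^2\sin^2s}.
\]
This gives $v(0)=1-(d-1)\theta$ and $v''(0)=(1+\theta)\sum_{i=2}^d(\theta+2\theta_i^2)$. Their sum is \eqref{eq:rate}.

\medskip\noindent\textbf{(iv) Completion to a closed manifold.}
Write the model as the graph of $g$ over a small ball $B_d(0,r_1)$. For unit $e$ and $n$, let $\Psi$ be the left side of \eqref{eq:graph} minus the right side, with $\kappa=1$. By (ii), $\Psi\le0$. At the origin, equality requires $n=n_1$. After shrinking $r_1$, there is thus $\delta_1\in(0,1)$ such that $\Psi\le-2\delta_1$ whenever $\langle n,n_1\rangle\le\frac12$.

Fix a smooth nondecreasing function $\zeta_0$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. For $r_0<r_1$, put $\zeta(u)=\zeta_0(\|u\|/r_0)$. Let $\psi$ be the radial function with $\psi(0)=0$ and $\nabla\psi=\zeta(u)u$. Then $\zeta I\le D^2\psi\le C_0I$, with $C_0\ge1$ independent of $r_0$. Set
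\[
\tilde g=g-\delta_2\psi\,n_1,\qquad\delta_2=\delta_1/C_0.
\]
The gradients of $g$ and $\tilde g$ are $O(\|u\|)$ and differ by $\delta_2\zeta\|u\|$. Replacing $g$ by $\tilde g$ therefore changes $\Psi$ by
\[
-\delta_2\langle n,n_1\rangle\,D^2\psi(e,e)+O(\delta_2\zeta\|u\|^2).
\]
For small $r_1$, independently of $r_0$, the error term is at most $\delta_2\zeta/4$. If $\langle n,n_1\rangle\ge\frac12$, the main term is at most $-\delta_2\zeta/2$. Otherwise it is at most $\delta_1$, while the old $\Psi$ is at most $-2\delta_1$. In both cases the new $\Psi$ is at most $-\delta_2\zeta/4$.

So the graph of $\tilde g$ has $\|\Pi\|_\op\le1$. Shrink $r_1$ once more, independently of $r_0$. Then $\|D^2\tilde g\|_\op\le2$ everywhere, and $\|D^2\tilde g\|_\op\le1-\delta_2/8$ for $\|u\|\ge r_0$.

Now choose $r_0/r_1$ small and apply Lemma \ref{lem:close}. The resulting sphere has reach at least $1$. It agrees with the model near the origin, where $\|\Pi\|_\op=1$, so its reach is exactly $1$.
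\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extrap}]
Fix a small $\delta>0$. By approximating the sign of $K$, choose a smooth $\varphi:\R\to\R$ with
\[
\varphi(0)=\varphi'(0)=0,\qquad|\varphi''|\le1-\delta,\qquad\int K\varphi''\ge(1-2\delta)\|K\|_{L^1}.
\]
Apply Lemma \ref{lem:close} to $g(u)=\sigma^2\varphi(u_1/\sigma)\,n_1$, with $r_0$ and $r_1$ independent of $\sigma$. This gives a manifold $\M$ of reach at least $1$.

Take $\sigma$ as the unit of length, so that $\eps=\sigma$. In the coordinates at the origin, $f(u)=\varphi(u_1)n_1$ on a ball of radius $c/\eps$. By rescaling, \eqref{eq:image} holds for each $\mu_{b_j}$, with $\bar f(a)$ replaced by $\E f(a+b_ju)$. As $\sum_ja_j=1$, part (i) of the proof of Theorem \ref{thm:pop} shows that $\sum_ja_j\mu_{b_j}$ embeds $\M$. Near the origin, the image is parametrized by
\[
u\longmapsto\bigl(u,\ \eps\,(K*\varphi)(u_1)\,n_1\bigr)+O(\eps^2)\quad\text{in }C^2.
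\]
In the original units, its curvature at $u=0$ is $\int K\varphi''+o(1)$. Its reach is therefore at most $((1-2\delta)\|K\|_{L^1})^{-1}+o(1)$. Taking $\delta$ small proves the first assertion.

Finally, $\int K=1$ and $\int s^2K(s)\,ds=\sum_ja_jb_j^2$. If the second integral vanishes, the continuous function $K$ takes negative values. Hence $\|K\|_{L^1}>1$.
\end{proof}

\end{document}
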